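# A short convergence proof for self-adaptive string-averaged schemes for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the self-adaptive string-averaged scheme of [1] converges to a solution of any consistent multiple-sets split feasibility problem with finitely many closed convex sets in Euclidean spaces. The proof uses the law of cosines and one convergent subsequence. It needs no calculus of averaged mappings, no description of their fixed points, and no proof that steps or residuals tend to zero. The step parameters need only stay in an interval $[\underline\rho,2]$ with $\underline\rho>0$, and the regularization parameters need only be nonnegative and bounded. The same one-step inequality also gives convergence of the relaxed scheme for sublevel sets of finite convex functions.

**Keywords:** multiple-sets split feasibility problem, metric projection, string averaging, self-adaptive step size, Fejér monotonicity.

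## 1. Introduction

Consider closed convex sets $C_1,\dots,C_N$ in the Euclidean space $E^n$, closed convex sets $Q_1,\dots,Q_M$ in $E^m$, and a real $m\times n$ matrix $A$. The multiple-sets split feasibility problem (MSSFP) asks for a point

$$p\in C:=\bigcap_{i=1}^N C_i\quad\text{with}\quad Ap\in Q:=\bigcap_{j=1}^M Q_j. \tag{1.1}$$

Its solution set $\Gamma$ is always assumed to be nonempty. The letter $E$ alone stands for the identity.

The case $N=M=1$ is due to Censor and Elfving [8], and the general case to Censor, Elfving, Kopf and Bortfeld [10]. For the former, Byrne [4] proposed the CQ-method

$$x^{k+1}=P_C\big(x^k-\gamma A^T(E-P_Q)Ax^k\big), \tag{1.2}$$

where $P_C$ and $P_Q$ are metric projections. Yang [14] replaced the sets by half-spaces, and López et al. [13] gave a step size that does not require $\|A\|$. Buong [3] treated (1.1) with products and convex combinations of projections.

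The article [1] replaces $P_C$ and $P_Q$ by string averages in the sense of Censor, Elfving and Herman [9] and chooses the step adaptively. Its main result, [1, Theorem 3.1], is that the iterates converge to a point of $\Gamma$.

That proof relies on a characterization of $\Gamma$ by fixed point equations, which is stated there without proof. It shows that the residual in $E^m$ and the step along $A^T$ tend to zero, and then passes to the limit in the iteration. This last passage also needs consecutive iterates to have the same subsequential limit, which requires a further argument.

The closest other proofs known to us treat general operators in Hilbert spaces, with a somewhat different step size. Cui and Wang [11] show that two residuals and the step tend to zero and then use demiclosedness. Cegielski [6] and Cegielski, Reich and Zalas [7] show that strong quasi-nonexpansiveness and regularity are preserved by the operations that build the iteration. To apply either approach to strings, one also needs results on products and convex combinations of operators.

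In this article we avoid these stages by making two choices.

1. We measure infeasibility by *how much closer to a given solution the strings bring a point*. The two resulting functions vanish exactly on $C$ and on $A^{-1}(Q)$, and they appear directly when one step is expanded. No fixed point set has to be identified.
2. We take a cluster point of the *intermediate* points of the iteration. It lies in $C$, so it is also a cluster point of the iterates. No estimate of the distance between consecutive points is needed.

The tools themselves are classical. Combining strict decrease of distance with continuity and compactness is the paracontraction argument of Elsner, Koltracht and Neumann [12]. The closing step is the usual one for Fejér monotone sequences [2]. Our identity (3.3) is the exact form of a standard inequality; compare [11, (2.1) and Lemma 2.5]. Our contribution is to arrange these tools into a direct proof for the scheme of [1]. Like that theorem, and unlike [6, 7, 11], the argument is finite-dimensional.

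## 2. Preliminaries

We use two textbook properties of the metric projection $P_K$ onto a nonempty closed convex set $K$ (see [5]). It is continuous, and

$$\|P_Ky-w\|^2+\|y-P_Ky\|^2\le\|y-w\|^2\qquad\text{for all } y \text{ and all } w\in K. \tag{2.1}$$

A *string* of length $r\ge1$ is a product $T=P_{K_r}\cdots P_{K_1}$ of such projections.

**Lemma 2.1.** *Let $T=P_{K_r}\cdots P_{K_1}$ and $w\in K_1\cap\dots\cap K_r$. If $y$ lies in every $K_l$, then $Ty=y$. Otherwise $\|Ty-w\|<\|y-w\|$.*

*Proof.* The first claim is clear. For the second, let $l$ be the least index with $y\notin K_l$. The projections before $P_{K_l}$ leave $y$ in place. By (2.1), $P_{K_l}$ brings it strictly closer to $w$, and the later projections do not increase the distance. ∎

## 3. Main result

Let $U_1,\dots,U_{S_1}$ be strings of projections onto the sets $C_i$, and let $V_1,\dots,V_{S_2}$ be strings of projections onto the sets $Q_j$. Each set must occur in at least one string. Fix positive weights with $\sum_t\beta_t=\sum_h\eta_h=1$, and put

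$$P_1=\sum_t\beta_tU_t,\qquad P_2=\sum_h\eta_hV_h,$$

$$f(x)=\frac12\sum_h\eta_h\|Ax-V_hAx\|^2,\qquad g(x)=A^T(E-P_2)Ax.$$

**Algorithmic scheme 1.**

*Step 0.* Choose any $x^1\in E^n$.

*Step 1.* For $k=1,2,\dots$, choose $\rho_k>0$ and $\varepsilon_k\ge0$, and compute

$$z^k=x^k-\gamma_kg(x^k),\qquad x^{k+1}=P_1z^k, \tag{3.1}$$

where

$$\gamma_k=\frac{\rho_kf(x^k)}{(\|g(x^k)\|+\varepsilon_k)^2}, \tag{3.2}$$

and $\gamma_k=0$ if the denominator vanishes.

**Theorem 3.1.** *Assume that $\Gamma\ne\emptyset$, that $0<\underline\rho\le\rho_k\le2$ for all $k$, and that $\{\varepsilon_k\}$ is bounded. Then the sequence $\{x^k\}$ of algorithmic scheme 1 converges to a point of $\Gamma$.*

*Proof.* Fix $p\in\Gamma$ and define the continuous functions

$$a(x)=\sum_t\beta_t\big(\|x-p\|^2-\|U_tx-p\|^2\big),$$

$$b(x)=\sum_h\eta_h\big(\|Ax-Ap\|^2-\|V_hAx-Ap\|^2\big).$$

By Lemma 2.1 they are nonnegative, $a(x)=0$ exactly when $x\in C$, and $b(x)=0$ exactly when $Ax\in Q$.

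Apply the law of cosines $2\langle y-v,y-w\rangle=\|y-v\|^2+\|y-w\|^2-\|v-w\|^2$ with $y=Ax$, $v=V_hAx$, $w=Ap$, and average over $h$:

$$2\langle g(x),x-p\rangle=2f(x)+b(x). \tag{3.3}$$

It follows that

$$\|x^{k+1}-p\|^2+a(z^k)\ \le\ \|z^k-p\|^2\ \le\ \|x^k-p\|^2-\gamma_k\big[b(x^k)+(2-\rho_k)f(x^k)\big]. \tag{3.4}$$

The left inequality is the convexity of $\|\cdot\|^2$. For the right one, expand $\|x^k-p-\gamma_kg(x^k)\|^2$ and use (3.3) and $\gamma_k\|g(x^k)\|^2\le\rho_kf(x^k)$.

Since $\rho_k\le2$, (3.4) shows that $\|x^k-p\|$ is nonincreasing, that $\{z^k\}$ is bounded, and that

$$a(z^k)\to0,\qquad \gamma_kb(x^k)\to0. \tag{3.5}$$

Take a convergent subsequence $z^{k_l}\to z$. Then $a(z)=0$, so $z\in C$, and therefore

$$x^{k_l+1}=P_1z^{k_l}\to P_1z=z.$$

Suppose that $b(z)>0$. Then some $V_h$ moves $Az$, so $f(z)>0$. Also $g(z)\ne0$ by (3.3). Formula (3.2) now gives $\liminf_l\gamma_{k_l+1}>0$, while $b(x^{k_l+1})\to b(z)>0$. This contradicts (3.5). Hence $b(z)=0$, and $z\in\Gamma$.

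We may therefore take $p=z$. The sequence $\|x^k-z\|$ is nonincreasing and has a subsequence tending to zero, so $x^k\to z$. ∎

**Remark 1.** Theorem 3.1 contains [1, Theorem 3.1], which assumes in addition that $A\neq0$, $\sup_k\rho_k<2$ and $\liminf_k\varepsilon_k>0$. The formulations of the scheme differ in two details.

- The rule in [1] omits $\varepsilon_k$ whenever $(E-P_2)Ax^k\ne0$. This is (3.2) with $\varepsilon_k=0$ at those indices. No division by zero occurs, since by (3.3) $g(x)=0$ forces $f(x)=0$ and hence $(E-P_2)Ax=0$. The variant in [1] that keeps $\varepsilon_k$ at every step is covered as well.
- The scheme in [1] stops if $P_1x^k=x^k$ and $P_2Ax^k=Ax^k$. From such an index on, our sequence is constant, so the theorem shows that $x^k\in\Gamma$.

We turn to the relaxed scheme. Suppose that

$$C_i=\{x:c_i(x)\le0\},\qquad Q_j=\{y:q_j(y)\le0\}, \tag{3.6}$$

where $c_i:E^n\to\mathbb R$ and $q_j:E^m\to\mathbb R$ are convex. Given $x^k$, choose subgradients $\xi_i^k\in\partial c_i(x^k)$ and $\theta_j^k\in\partial q_j(Ax^k)$. As in [14], put

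$$C_i^k=\{x:c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},$$

$$Q_j^k=\{y:q_j(Ax^k)+\langle\theta_j^k,y-Ax^k\rangle\le0\}.$$

The subgradient inequality gives $C_i\subseteq C_i^k$ and $Q_j\subseteq Q_j^k$.

**Algorithmic scheme 2.** Proceed as in scheme 1, but at iteration $k$ replace $C_i$ and $Q_j$ in every string by $C_i^k$ and $Q_j^k$.

The sets now vary with $k$, so we need a quantitative form of Lemma 2.1. The estimate is standard; compare [5, Theorem 2.1.48].

**Lemma 3.1.** *For $T$ and $w$ as in Lemma 2.1 and any $y$, the numbers $\|y-Ty\|^2$ and $\operatorname{dist}(y,K_l)^2$, $1\le l\le r$, are all at most $r\big(\|y-w\|^2-\|Ty-w\|^2\big)$.*

*Proof.* Put $y_0=y$ and $y_l=P_{K_l}y_{l-1}$, so that $y_l\in K_l$ and $y_r=Ty$. By the Cauchy–Schwarz inequality and (2.1),

$$\|y-y_l\|^2\le r\sum_{s=1}^r\|y_{s-1}-y_s\|^2\le r\big(\|y-w\|^2-\|Ty-w\|^2\big).\qquad∎$$

**Theorem 3.2.** *Assume (3.6) and $\Gamma\ne\emptyset$, and let $L$ be the greatest length of the strings $V_h$. If $0<\underline\rho\le\rho_k\le\overline\rho<2+2/L$ for all $k$ and $\{\varepsilon_k\}$ is bounded, then the sequence $\{x^k\}$ of algorithmic scheme 2 converges to a point of $\Gamma$.*

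*Proof.* Fix $p\in\Gamma$. Write $a_k,b_k,f_k,g_k$ for $a(z^k),b(x^k),f(x^k),g(x^k)$, formed with the sets of iteration $k$. Relations (3.3) and (3.4) still hold, because their derivation involves only one iteration and no upper bound on $\rho_k$.

Lemma 3.1 gives $a_k\ge0$ and $2f_k\le Lb_k$. Thus the bracket in (3.4) is at least $(2+2/L-\overline\rho)f_k$. It follows that $\|x^k-p\|$ is nonincreasing, $a_k\to0$ and $\gamma_kf_k\to0$. In particular,

$$\|z^k-x^k\|^2\le\rho_k\gamma_kf_k\to0.$$

By the convexity of $\|\cdot\|^2$,

$$\|g_k\|^2\le2\|A\|^2f_k\le L\|A\|^2b_k\le L\|A\|^2\|Ax^k-Ap\|^2,$$

so $\{g_k\}$ is bounded. Hence

$$\rho_kf_k^2=\gamma_kf_k(\|g_k\|+\varepsilon_k)^2\to0.$$

This equality also holds when $g_k=0$, since then $f_k=0$ by (3.3). We obtain in turn $f_k\to0$, $g_k\to0$ and, by (3.3), $b_k\to0$.

Since $a_k$, $b_k$ and $z^k-x^k$ tend to zero, Lemma 3.1 yields $\operatorname{dist}(x^k,C_i^k)\to0$ and $\operatorname{dist}(Ax^k,Q_j^k)\to0$ for all $i,j$. By the definition of these sets,

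$$c_i(x^k)\le\|\xi_i^k\|\operatorname{dist}(x^k,C_i^k),\qquad q_j(Ax^k)\le\|\theta_j^k\|\operatorname{dist}(Ax^k,Q_j^k). \tag{3.7}$$

The subgradients are bounded. Indeed, finite convex functions are continuous, and $\|\xi_i^k\|\le\max_{\|e\|\le1}c_i(x^k+e)-c_i(x^k)$, with the analogous bound for $\theta_j^k$.

By (3.7), any cluster point $z$ of the bounded sequence $\{x^k\}$ lies in $\Gamma$. Taking $p=z$ gives $x^k\to z$. ∎

**Remark 2.** For $L=1$ the condition on the step is $\overline\rho<4$, and we recover [1, Theorem 3.2]. For general $L$ it includes the range $\overline\rho<2$ of [1, Remark 2].

The proof also applies with $C_i^k=C_i$ and $Q_j^k=Q_j$, where closedness of the sets replaces (3.7). So scheme 1 also converges under the parameter conditions of Theorem 3.2. The case $L=1$ is [1, Remark 1].

## 4. Numerical examples

The following examples can be computed exactly and show the role of the hypotheses. Take $n=m=N=M=1$, $A=1$, $c_1\equiv-1$ and $q_1(y)=|y|$, with strings of length one. Then $\Gamma=\{0\}$. As long as $x^k\neq0$, both schemes read

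$$x^{k+1}=\Big(1-\frac{\rho_k}{2}\cdot\frac{|x^k|^2}{(|x^k|+\varepsilon_k)^2}\Big)x^k.$$

Induction from $x^1=1$ gives Table 1.

*Table 1. Exact iterates.*

| $\rho_k$ | $\varepsilon_k$ | $x^k$ | Limit |
|---|---|---|---|
| $1$ | $0$ | $2^{1-k}$ | $0$ |
| $2/(k+1)^2$ | $0$ | $(k+1)/(2k)$ | $1/2$ |
| $2$ | $(k+1)/2$ | $(k+1)/(2k)$ | $1/2$ |
| $4$ | $0$ | $(-1)^{k-1}$ | none |

The first row satisfies the hypotheses of both theorems. The second and third show that neither the positive lower bound on $\rho_k$ nor the boundedness of $\varepsilon_k$ can be omitted. The last shows that the bound $\overline\rho<4$ for $L=1$ must be strict.

## 5. Conclusion

For a consistent MSSFP in Euclidean spaces, convergence of the self-adaptive string-averaged scheme follows from Lemma 2.1, the one-step inequality (3.4), and one convergent subsequence of the intermediate points. The only facts about projections that enter are continuity and (2.1). Together with the quantitative Lemma 3.1, the same inequality handles the relaxed scheme.
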